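\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\Exp}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Quantum Coupon Collector by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arunachalam, Belovs, Childs, Kothari, Rosmanis, and de Wolf showed that identifying a $k$-element set $S\subseteq[n]$ takes $\Theta(k\log(r+1))$ copies of the uniform superposition $\ket{S}$, where $r=\min\{k,n-k\}$. Their lower bound uses the adversary method and the Johnson association scheme, and a later proof analyzes the spectrum of a Gram matrix.

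We give a short elementary proof that computes no eigenvalues. One reflection turns the task into collecting $r$ unknown coupons out of $k$, which gives the upper bound. The terms of the superposition that miss one of these coupons lie in a small subspace, which gives the lower bound. The proof also sharpens the result: for every constant success probability in $(0,1)$, and all $k$ and $n$, the number of copies is $k\ln r\pm O(k)$.
\end{abstract}

\section{Introduction}

In the quantum coupon collector problem, a learner knows two integers $2\le k<n$ and receives $T$ copies of the state
\[
\ket{S}:=\frac{1}{\sqrt{|S|}}\sum_{i\in S}\ket{i},
\]
where $S$ is an unknown $k$-subset of $[n]:=\{1,\dots,n\}$. It must output $S$. (For $k=1$, a single copy reveals $S$.) Its success probability is measured on the worst-case $S$.\footnote{A uniformly random $S$ is no easier: the learner can apply one random permutation of $[n]$ to all its copies and undo it on the output.} Throughout, we write
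\[
\overline{S}=[n]\setminus S,\qquad m=n-k,\qquad r=\min\{k,m\}.
\]
The main theorem of Arunachalam et al.~\cite{abckrw} is that constant success probability takes $T=\Theta(k\log(r+1))$ copies, and that a gate-efficient algorithm achieves this. Most of the work lies in the lower bound. Our purpose is to prove both bounds from first principles.

We begin with the classical problem to which everything will be reduced. Mark $r$ out of $k$ coupons, and draw $T$ coupons independently and uniformly. Let $p_r$ be the probability that every marked coupon is drawn, and let $q=(1-1/k)^T$ be the probability that a given coupon is missed. The number $Z$ of missed marked coupons has mean $rq$, so $\Pr[Z>0]\le rq$. Two given coupons are both missed with probability $(1-2/k)^T\le q^2$, so $\Exp[Z^2]\le rq+(rq)^2$. By Cauchy--Schwarz, $\Pr[Z>0]\ge\Exp[Z]^2/\Exp[Z^2]\ge rq/(1+rq)$. We have proved the following standard estimate.

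\begin{proposition}[Classical coupon collector]\label{prop:classical}
For every $1\le r\le k$, we have $1-rq\le p_r\le 1/(1+rq)$.
\end{proposition}

The quantum part of the proof has two steps. First, up to a fixed unitary, $\ket{S}$ is a uniform superposition over $r$ unknown elements and $k-r$ known ones. Measuring such states identifies $S$ with probability $p_r$. Second, $T$ copies form a superposition over all sequences of $T$ draws. The sequences that contain all $r$ unknown elements have total weight $p_r$. The rest of the state lies in a fixed subspace of dimension at most $\sum_{j<r}\binom{n}{j}$. When $r\ll n$, a case to which we can always restrict, this subspace is too small to help in telling $\binom{n}{r}$ sets apart.

Section~\ref{sec:upper} carries out the first step and Section~\ref{sec:lower} the second, which completes the proof. Section~\ref{sec:small} records two by-products. Table~\ref{tab:results} compares the result with earlier ones. We do not revisit the separate model of~\cite{abckrw} in which the learner may also reflect through $\ket{S}$.

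\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llp{19em}}
\toprule
& Number of copies & Tools in the lower bound\\
\midrule
\cite{abckrw} & $\Theta(k\log(r+1))$ & adversary bound, Krein parameters of the Johnson scheme, random walk\\
\cite{bns,ns} & $k\ln r\pm O(k\log\log k)$ & Holevo--Curlander bounds, spectrum of the Gram matrix, random walk\\
Theorems~\ref{thm:upper} and~\ref{thm:lower} & $k\ln r\pm O(k)$ & dimension count, Proposition~\ref{prop:classical}\\
\bottomrule
\end{tabular}
\caption{Bounds that hold over the whole range of $k$ and $n$, for small constant error}
\label{tab:results}
\end{table}

The closest later work is that of Bab Hadiashar, Nayak, and Sinha~\cite{bns}. Looking for a simpler proof, they showed that the standard argument through Holevo information fails for this problem. They then used a spectral analysis to find the leading constant of the lower bound, for error at most $1/40$. Their bound is $k\ln m+\Omega(n)$ when $m\ln m$ is at most a small multiple of $n$, and $k\ln k-k\ln\ln k-O(k)$ otherwise. Nayak and Sinha~\cite{ns} matched the leading term with an adaptive algorithm. They also compared quantum with classical coupon collection for a variant of the problem in which random padding destroys the coherence of the samples.

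Several of our ingredients are borrowed. Benedetti, Buhrman, and Weggemans~\cite{bbw} observed that Grover's reflection exchanges a half-size subset state with its complement. They also showed how to sample from $\overline{S}$ without error, with probability $m/k$ per copy, when $k\ge m$. Lemma~\ref{lem:normal} is a form of their construction. Lemma~\ref{lem:dimension} is Nayak's dimension bound~\cite{nayak} (see also~\cite[Appendix~A]{bcmw}) together with the triangle inequality. Bounding a dimension by counting small subsets is familiar from query complexity~\cite{fggs}. Shrinking the universe, so that $\binom{n}{m}$ dominates the smaller binomial coefficients, is already a step in~\cite{abckrw}. What is new here, as far as we know, is the use of complementation for the \emph{lower} bound and the resulting Lemma~\ref{lem:compare}, which replaces the spectral analysis.

\section{Upper bound on quantum samples}\label{sec:upper}

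We first put the states in a form that serves for both bounds. Let $X=S$ if $k\le m$, and $X=\overline{S}$ if $k>m$. Then $X$ ranges over all $r$-subsets of $[n]$, and finding $S$ is the same as finding $X$.

\begin{lemma}[Complementation]\label{lem:normal}
There are a unitary $U$ and a set $D$ of $k-r$ elements outside $[n]$, both depending only on $n$ and $k$, such that $U\ket{S}=\ket{X\cup D}$ for every $S$.
\end{lemma}

\begin{proof}
If $k\le m$, take $U=\Id$ and $D=\emptyset$. Otherwise $n<2k$, and we regard $S$ as a subset of $[2k]$. Its complement there is $X\cup D$, where $D=\{n+1,\dots,2k\}$. Both $S$ and $X\cup D$ have $k$ elements, so $\sqrt2\,\ket{[2k]}=\ket{S}+\ket{X\cup D}$. The reflection $U=2\ketbra{[2k]}{[2k]}-\Id$ therefore satisfies
\[
U\ket{S}=\sqrt2\,\ket{[2k]}-\ket{S}=\ket{X\cup D}.\qedhere
\]
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
A gate-efficient algorithm identifies $S$ from $T$ copies of $\ket{S}$ with probability $p_r$. In particular, $\lceil k\ln(r/\delta)\rceil$ copies suffice for error probability $\delta\in(0,1)$.
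\end{theorem}

\begin{proof}
Apply $U$ to each copy and measure in the computational basis. This gives $T$ uniform draws from the $k$-set $X\cup D$. The outcomes outside $D$ make up all of $X$ with probability $p_r\ge1-rq\ge 1-re^{-T/k}$. Since $U$ is the identity or a reflection through a uniform superposition, the number of gates is polynomial in $T$, $k$, and $\log n$.
\end{proof}

\section{Lower bound on quantum samples}\label{sec:lower}

We need one general fact about measurements (Section~\ref{ssec:dimension}), which we then apply to the states of Lemma~\ref{lem:normal} (Section~\ref{ssec:lower}).

\subsection{Dimension bound for state discrimination}\label{ssec:dimension}

\begin{lemma}\label{lem:dimension}
Consider $N$ states of the form $\ket{\psi_x}=\ket{a_x}+\ket{b_x}$, where $\|a_x\|\le\alpha$, $\|b_x\|\le\beta$, and all the vectors $\ket{b_x}$ lie in one subspace of dimension $d$. If some measurement identifies every $x$ from $\ket{\psi_x}$ with probability at least $\sigma$, then $\sqrt{\sigma}\le\alpha+\beta\sqrt{d/N}$.
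\end{lemma}

\begin{proof}
Let $M_x\succeq0$ be the measurement operator for outcome $x$, so that $\sum_xM_x\preceq\Id$. Let $\Pi$ be the projector onto the subspace. Since $\sum_x\tr(M_x\Pi)\le d$, some $x$ has $\tr(M_x\Pi)\le d/N$. For this $x$, using $M_x\preceq\Id$ and $\ketbra{b_x}{b_x}\preceq\beta^2\Pi$,
\[
\sqrt{\sigma}\le\bigl\|M_x^{1/2}\ket{\psi_x}\bigr\|
\le\bigl\|M_x^{1/2}\ket{a_x}\bigr\|+\bigl\|M_x^{1/2}\ket{b_x}\bigr\|
\le\alpha+\beta\sqrt{d/N}.\qedhere
\]
\end{proof}

\subsection{Lower bound}\label{ssec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
If $T\ge1$ copies of $\ket{S}$ suffice to identify $S$ with probability $\sigma>0$, then
\[
T\ge\frac{\sigma k}{4}\qquad\text{and}\qquad T\ge(k-1)\ln\frac{\sigma^2r}{20}.
\]
In particular, for every constant $\sigma>0$ we have $T=\Omega(k\log(r+1))$ and $T\ge k\ln r-O(k)$.
\end{theorem}

The condition $T\ge1$ only excludes blind guessing, which succeeds with probability $1/\binom{n}{k}$. The theorem rests on the following lemma, which says that for $r\ll n$ no measurement does much better than the algorithm of Theorem~\ref{thm:upper}.

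\begin{lemma}\label{lem:compare}
If $T$ copies of $\ket{S}$ suffice to identify $S$ with probability $\sigma$, then
\[
\sqrt{\sigma}\le\sqrt{p_r}+\sqrt{(1-p_r)\,\eta},\qquad\text{where }\eta=\frac{r}{n-2r+1}.
\]
\end{lemma}

\begin{proof}
The unitary of Lemma~\ref{lem:normal} can be undone, so some measurement identifies every $r$-set $X\subseteq[n]$ from $\ket{X\cup D}^{\otimes T}$ with probability at least $\sigma$. For each $Y\subseteq[n]$, define
\[
\ket{v_Y}=k^{-T/2}\sum_{\substack{i_1,\dots,i_T\in[n]\cup D\\ \{i_1,\dots,i_T\}\setminus D=Y}}\ket{i_1,\dots,i_T}.
\]
This vector does not depend on $X$. Grouping the sequences in $(X\cup D)^T$ by which elements of $X$ they contain gives
\[
\ket{X\cup D}^{\otimes T}=\ket{v_X}+\sum_{Y\subsetneq X}\ket{v_Y}.
\]
A fraction $p_r$ of these $k^T$ sequences contain all of $X$. Hence $\ket{v_X}$ has squared norm $p_r$, and the remaining sum has squared norm $1-p_r$. Whatever $X$ is, that sum lies in the subspace $V=\operatorname{span}\{\ket{v_Y}:|Y|<r\}$.

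For $1\le j\le r$ we have $\binom{n}{j-1}/\binom{n}{j}=\frac{j}{n-j+1}\le\rho$, where $\rho=\frac{r}{n-r+1}<1$. Therefore
\[
\dim V\le\sum_{j<r}\binom{n}{j}\le(\rho+\rho^2+\cdots)\binom{n}{r}=\eta\binom{n}{r}.
\]
Now apply Lemma~\ref{lem:dimension} with $N=\binom{n}{r}$.
\end{proof}

It remains to make $\eta$ small by shrinking the universe.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For any integer $1\le s\le r$, the learner succeeds in particular on the $k$-subsets of $[k+s]\subseteq[n]$. Lemma~\ref{lem:compare}, applied to this universe, gives
\begin{equation}\label{eq:shrink}
\sqrt{\sigma}\le\sqrt{p_s}+\sqrt{\frac{s}{k-s+1}}.
\end{equation}
Take $s=1$. Since $p_1\le T/k$ and $T\ge1$, we get $\sqrt{\sigma}\le2\sqrt{T/k}$, which is the first bound.

The second bound is trivial if $\sigma r<5$. Otherwise take $s=\lfloor\sigma r/5\rfloor\ge1$. Then $\frac{s}{k-s+1}\le\frac{\sigma k/5}{4k/5}=\frac{\sigma}{4}$, so Eq.~\eqref{eq:shrink} forces $p_s\ge\sigma/4$. By Proposition~\ref{prop:classical},
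\[
\frac{4}{\sigma}\ge1+sq\ge(s+1)q\ge\frac{\sigma rq}{5}.
\]
Thus $\sigma^2r/20\le1/q=\bigl(1+\frac{1}{k-1}\bigr)^T\le e^{T/(k-1)}$, which is the second bound.

Finally, let $\sigma$ be constant. As $\ln r\le k$, the second bound gives $T\ge k\ln r-O(k)$. If $r\ge(20/\sigma^2)^2$, it also gives $T\ge\frac12(k-1)\ln r=\Omega(k\log(r+1))$. For smaller $r$ we have $\log(r+1)=O(1)$, and the first bound gives the same conclusion.
\end{proof}

\section{Sharper bounds for small \texorpdfstring{$r/n$}{r/n}}\label{sec:small}

When $r/n$ is already small, Lemma~\ref{lem:compare} can be used directly. It then determines the limiting success probability and the dependence on the error $\delta$. For the latter, the bounds of~\cite{bns} and~\cite{ns} differ by a factor of $2$ in the term $k\ln(1/\delta)$, and part~(b) shows that the upper bound has the right coefficient.

\begin{corollary}
\leavevmode
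\begin{enumerate}
\item[(a)] Let $r\to\infty$ and $r/n\to0$, and let $T=k\ln r+ck+o(k)$ for a fixed real $c$. Then the optimal success probability tends to $\exp(-e^{-c})$.
\item[(b)] If $r/n\le\delta\le1/40$, then error probability $\delta$ requires $T\ge(k-1)\ln\frac{r}{12\delta}$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Here $\eta\to0$, so by Theorem~\ref{thm:upper} and Lemma~\ref{lem:compare} the optimum is $p_r+o(1)$. The rest is the usual classical calculation. Inclusion--exclusion gives $p_r=\sum_{j=0}^r(-1)^j\binom{r}{j}(1-j/k)^T$. The $j$th term tends to $(-e^{-c})^j/j!$ and has absolute value at most $(re^{-T/k})^j/j!$. Since $re^{-T/k}\to e^{-c}$, dominated convergence applies.

(b) Here $\eta\le\delta/(1-2\delta)\le5\delta/4$. With $z=1-p_r$, Lemma~\ref{lem:compare} gives
\[
1-\delta\le\sqrt{1-\delta}\le\sqrt{1-z}+\sqrt{z\eta}\le\Bigl(1-\frac z2\Bigr)+\Bigl(\frac z4+\eta\Bigr).
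\]
Hence $z\le9\delta\le1/4$. By Proposition~\ref{prop:classical}, $rq\le z/(1-z)\le12\delta$, and the claim follows from $1/q\le e^{T/(k-1)}$.
\end{proof}

\end{document}
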